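\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\hat}[1]{\widehat{#1}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ttop}{^{\top}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\e}{\epsilon}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\oP}{o_{\P}}

\begin{document}

\title{\bf Testing Elliptical Models in High Dimensions:\\ A Short Proof of Asymptotic Validity}
\author{Claude}
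\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Lopes introduced a kurtosis test for elliptical models and proved that it has the correct asymptotic level, for every sequence of covariance matrices, when the dimension $p$ is proportional to the sample size $n$. We give a short, self-contained proof of their theorem. The two kurtosis estimates in the test linearize to averages of two quartic polynomials, and these polynomials are nearly insensitive to the radius of an observation. Each observation can therefore be replaced by a normal vector, after which Lyapunov's condition is immediate. The proof needs no enumeration of pair partitions, no central limit theorem for U-statistics, and no division into cases according to the spectrum. It also gives more: the test is valid whenever $p\to\infty$ and $p=o(n^2)$, under a single fourth-moment condition on the squared radius.
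\end{abstract}

\noindent{\it Keywords: elliptical models, goodness-of-fit, Hermite polynomials, coupling}

\section{Introduction}

A centered elliptical vector in $\R^p$ has the form $\x=\xi\Sigma^{1/2}\bu$, with a direction $\bu$ that is uniform on the unit sphere and an independent radius $\xi\geq0$. Under the scaling $\E(\xi^2)=p$, its covariance matrix is $\Sigma$. All of its coordinates share one kurtosis $\kappa$, which can also be recovered from the Euclidean norm $|\x|$:
\begin{equation}\label{eq:kurt}
\kappa \ = \ \frac{\E(x_j^4)}{(\E(x_j^2))^2} \ = \ \frac{3\big(\var(|\x|^2)+\tr(\Sigma)^2\big)}{\tr(\Sigma)^2+2\tr(\Sigma^2)},\qquad j=1,\dots,p.
\end{equation}
\citet{WL} turned this identity into a goodness-of-fit test by comparing estimates $\tilde\kappa$ and $\check\kappa$ of the two fractions. Their Theorem~1 states that the studentized difference is asymptotically standard normal when $p\asymp n$, with no restriction on $\Sigma$.

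Their proof has three long parts. For $\tilde\kappa$, a Lyapunov condition is checked by expanding moments of degree up to 16 with Isserlis' theorem, sorting the pair partitions into twenty classes, and tracking cancellations among eight radial moments. For $\check\kappa$, the argument splits according to the size of $\tr(\Sigma)^2/\tr(\Sigma^2)$, and one of the cases requires a central limit theorem for a U-statistic. The third part is a series of moment calculations for the variance estimate. The last two parts also draw on lemmas from \citet{WLboot}.

We know of no other proof of this theorem, and later work concerns different statistics. \citet{ZXW} prove a central limit theorem for a relative of $\check\kappa$ when $\tr(\Sigma^4)=o(\tr(\Sigma^2)^2)$. \citet{WYDG} test ellipticity through the largest difference between marginal kurtoses, assuming that the correlations stay away from $\pm1$. \citet{ZF} test the independence of radius and direction under structural conditions on $\Sigma$, and \citet{LWL} develop a test for independent component models.

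The purpose of this paper is to prove the theorem of Wang and Lopes by a much shorter route. The main observation is that an elliptical observation can be replaced, inside the linear term of either estimate, by a normal vector pointing in the same direction. The replacement only has to be accurate in $L^2$, so \emph{no fourth moment of a linear term is ever computed under the elliptical law}. For normal data, Lyapunov's condition follows from Bonami's inequality, whose short proof is included. All errors are measured against the standard deviation of the whole statistic, which removes the need for cases. Lastly, the variance estimate is built from norms of sample matrices, and so its consistency comes down to the triangle inequality.

Several ingredients are taken from \citet{WL}: the representation of $\x$ through a normal vector (which they use to evaluate moments), the form of the two linear terms, and the elementary bounds on the sample covariance and correlation matrices in Appendix~\ref{app:var}. The role of the fourth Hermite polynomial in kurtosis tests for normal data is also well known \citep{LV,BM}. Our contribution is the replacement step (Lemmas~\ref{lem:compare} and~\ref{lem:FG}) and the shorter treatment of the remaining terms.\\[-0.2cm]

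\noindent\textbf{Notation and conventions.}
For a matrix $A$, put $\|A\|_q=(\sum_{j,k}|A_{jk}|^q)^{1/q}$, so that $\|A\|_2$ is the Frobenius norm. For a random variable $V$, put $\|V\|_{L^q}=(\E|V|^q)^{1/q}$. The relation $a_n\lesssim b_n$ means that $a_n\leq Cb_n$ for large $n$, where $C$ depends neither on $n$ nor on any coordinate index, and $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$. The symbols $\OP$ and $\oP$ have their usual meanings, and $\Rightarrow$ is convergence in distribution. A statistic may be given any value when its formula involves division by zero or the square root of a negative number.

\section{Method}

This section recalls the test of \citet{WL}, without modification. Let $\x_1,\dots,\x_n\in\R^p$ be centered i.i.d.\ observations, where $n=2m$. The first half of the sample gives
\begin{equation*}
\tilde\kappa=\frac1p\sum_{j=1}^p\tilde\kappa_j,\qquad
\tilde\kappa_j=\frac{\frac1m\sum_{i\leq m}x_{ij}^4}{\big(\frac1m\sum_{i\leq m}x_{ij}^2\big)^2}.
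\end{equation*}
From the second half, form $\check\Sigma=\frac1m\sum_{i>m}\x_i\x_i\ttop$, the traces $\check\nu_k=\tr(\check\Sigma^k)$, and
\begin{equation*}
\check\varsigma^2=\frac1{m-1}\sum_{i>m}\big(|\x_i|^2-\check\nu_1\big)^2,\qquad
\check N=\check\nu_2-\frac{\check\nu_1^2}{m},\qquad
\check\kappa=\frac{3(\check\varsigma^2+\check\nu_1^2)}{\check\nu_1^2+2\check N}.
\end{equation*}
The test statistic and the rejection event at level $\alpha$ are
\begin{equation*}
T_n=\sqrt{pm}\,\Big(\frac{\tilde\kappa-\check\kappa}{3}+\frac4n\Big),\qquad
\mathsf R_n(\alpha)=\big\{|T_n|>\hat\sigma_n\Phi^{-1}(1-\alpha/2)\big\}.
\end{equation*}
Here $\Phi$ is the distribution function of $N(0,1)$, and $\hat\sigma_n$ is defined next.

\subsection{Estimating the variance of $T_n$}

Write $\nu_k=\tr(\Sigma^k)$, and let $R$ be the correlation matrix of $\x_1$. The quantity to be estimated is $\sigma_n^2=\sigma_{n,1}^2+\sigma_{n,2}^2$, where
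\begin{equation}\label{eq:sigma}
\sigma_{n,1}^2=\frac{8\|R\|_4^4}{3p},\qquad
\sigma_{n,2}^2=\frac{8p(2\nu_4+\nu_2^2)}{(\nu_1^2+2\nu_2)^2}.
\end{equation}
Let $\hat\Sigma$, $\hat\nu_k$, $\hat\varsigma^2$ and $\hat N=\hat\nu_2-\hat\nu_1^2/n$ be the full-sample versions of $\check\Sigma$, $\check\nu_k$, $\check\varsigma^2$ and $\check N$, and let $\hat R$ be the correlation matrix associated with $\hat\Sigma$. The estimate is $\hat\sigma_n^2=\hat\sigma_{n,1}^2+\hat\sigma_{n,2}^2$, where
\begin{equation}\label{eq:sigmahat}
\hat\sigma_{n,1}^2=\frac{8}{3p}\Big((1-\hat\beta)\|\hat R\|_4^4+3\llbracket1-\hat\beta+\hat\gamma\rrbracket_{t_p}\|\hat R\|_2^2\Big),\qquad
\hat\sigma_{n,2}^2=\frac{8p(2\hat\nu_4+\hat N^2)}{(\hat\nu_1^2+2\hat N)^2}.
\end{equation}
In this formula, $\llbracket\cdot\rrbracket_t$ is truncation to $[-t,t]$, the threshold is $t_p=p^{-3/4}\log p$, and
\begin{align*}
\hat\beta&=1-\frac{\frac1n\sum_{i=1}^n|\x_i|^8}{g_4(\hat\Sigma)-\frac{12}{n}(\hat\nu_1^4+2\hat\nu_1^2\hat\nu_2-\frac1n\hat\nu_1^4)},\\
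\hat\gamma&=1+\frac{\hat\varsigma^2-2\hat N}{g_2(\hat\Sigma)-\frac2n\hat\nu_1^2}-\frac{\frac1n\sum_{i=1}^n|\x_i|^6}{\frac12g_3(\hat\Sigma)-\frac3n\hat\nu_1^3},
\end{align*}
with $g_k(M)=\E((\z\ttop M\z)^k)$ for a fixed symmetric matrix $M$ and $\z\sim N(0,I_p)$.

\section{Theory}

The dimension, the covariance matrix and the law of the radius may all depend on $n$.

\begin{assumption}\label{A}
The observations are $\x_i=\xi_i\Sigma^{1/2}\bu_i$, where $\Sigma$ is a non-random positive semidefinite matrix with $\Sigma_{jj}>0$ for all $j$. The pairs $(\xi_i,\bu_i)$ are i.i.d., with $\bu_1$ uniform on the unit sphere of $\R^p$, with $\xi_1\geq0$ independent of $\bu_1$, and with $\E(\xi_1^2)=p$. As $n\to\infty$,
\begin{equation}\label{eq:assump}
p\to\infty,\qquad p=o(n^2),\qquad \Big\|\frac{\xi_1^2-p}{\sqrt p}\Big\|_{L^4}=o(p^{1/4}).
\end{equation}
\end{assumption}

\noindent\textbf{Remarks.} \citet{WL} work with the same model. They assume that $p\asymp n$, that the last condition in~\eqref{eq:assump} holds with $L^8$ in place of $L^4$, and that $\var(\xi_1^2)/p$ has a finite limit. Their assumption therefore implies ours, and their Theorem~1 is contained in the result below. They remark that their $L^8$ condition can be relaxed, and the $L^4$ condition is among those used by \citet{WYDG} for a different statistic.

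\begin{theorem}\label{thm:main}
Under Assumption~\ref{A}, we have $T_n/\hat\sigma_n\Rightarrow N(0,1)$ as $n\to\infty$. Consequently, $\P(\mathsf R_n(\alpha))\to\alpha$ for each fixed $\alpha\in(0,1)$.
\end{theorem}

\noindent\textbf{Remarks.} By Slutsky's lemma, the theorem follows from the limits $T_n/\sigma_n\Rightarrow N(0,1)$ and $\hat\sigma_n^2/\sigma_n^2=1+\oP(1)$, which are Propositions~\ref{prop:clt} and~\ref{prop:var}. To describe the first of these, let $H_2(t)=t^2-1$ and $H_4(t)=t^4-6t^2+3$ be the Hermite polynomials of degrees 2 and 4. The linear terms of $\tilde\kappa/3-1$ and $\check\kappa/3-1$ are the sample averages of
\begin{equation}\label{eq:FG}
F(\bv)=\frac1{3p}\sum_{j=1}^pH_4\Big(\frac{v_j}{\sqrt{\Sigma_{jj}}}\Big)
\qquad\text{and}\qquad
G(\bv)=\frac{(|\bv|^2-\nu_1)^2-4\bv\ttop\Sigma\bv+2\nu_2}{\nu_1^2+2\nu_2}.
\end{equation}
At a normal vector $\bz\sim N(0,\Sigma)$, the variances of these polynomials add up to exactly $\theta^2$, where $\theta=\sigma_n/\sqrt p\geq p^{-1/2}$. An elliptical observation can be written as $\sqrt{1+\delta}\,\bz$, where $\delta$ has size $o(p^{-1/4})$, and hence $o(\sqrt\theta)$. At this point, $F$ and $G$ are quadratic functions of $\delta$. The key fact is that the coefficient of $\delta$ has size $\mathcal O(\sqrt\theta)$ for every $\Sigma$, while the coefficient of $\delta^2$ has size $\mathcal O(1)$. So setting $\delta=0$ costs only $o(\theta)$.

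\begin{thebibliography}{99}\small

\bibitem[Arcones(1994)]{Arc}
Arcones, M.~A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Annals of Probability}, 22:2242--2274.

\bibitem[Bonami(1970)]{Bon}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20:335--402.

\bibitem[Bontemps and Meddahi(2005)]{BM}
Bontemps, C. and Meddahi, N. (2005). Testing normality: a GMM approach. \emph{Journal of Econometrics}, 124:149--186.

\bibitem[Gebelein(1941)]{Geb}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21:364--379.

\bibitem[Gross(1975)]{Gro}
Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083.

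\bibitem[Hoeffding(1948)]{Hoe}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Liu et~al.(2026)]{LWL}
Liu, M., Wang, S., and Lopes, M.~E. (2026). A goodness-of-fit test for independent component models in high dimensions. arXiv:2605.20099.

\bibitem[Lobato and Velasco(2004)]{LV}
Lobato, I.~N. and Velasco, C. (2004). A simple test of normality for time series. \emph{Econometric Theory}, 20:671--689.

\bibitem[Nelson(1973)]{Nel}
Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227.

\bibitem[O'Donnell(2014)]{OD}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Wang and Lopes(2023)]{WLboot}
Wang, S. and Lopes, M.~E. (2023). A bootstrap method for spectral statistics in high-dimensional elliptical models. \emph{Electronic Journal of Statistics}, 17:1848--1892.

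\bibitem[Wang and Lopes(2024)]{WL}
Wang, S. and Lopes, M.~E. (2024). Testing elliptical models in high dimensions. arXiv:2408.05514. Published in \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2518617.

\bibitem[Wu et~al.(2026)]{WYDG}
Wu, W., Yang, B., Deng, M., and Guo, X. (2026). A new test for high-dimensional elliptical distributions. arXiv:2607.11304.

\bibitem[Zhang and Feng(2026)]{ZF}
Zhang, H. and Feng, L. (2026). High-dimensional tests for elliptical models via radial--directional dependence. arXiv:2605.03592.

\bibitem[Zhou et~al.(2024)]{ZXW}
Zhou, B., Xu, P., and Wang, C. (2024). Statistical inference on kurtosis of elliptical distributions. arXiv:2408.12131.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Appendices}
\end{center}

Appendix~\ref{app:prelim} sets up the comparison with normal vectors. Appendices~\ref{app:clt} and~\ref{app:var} prove the two propositions behind Theorem~\ref{thm:main}. Appendix~\ref{app:background} proves the two classical facts about normal vectors that are used along the way. Assumption~\ref{A} is in force in Appendices~\ref{app:prelim}--\ref{app:var}.

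\section{Preliminaries}\label{app:prelim}

None of $T_n$, $\sigma_n$ and $\hat\sigma_n$ changes when the data are multiplied by a positive constant. We therefore assume that $\nu_1=1$, so that $\nu_4\leq\nu_2^2\leq1$, and we put
\begin{equation*}
D=1+2\nu_2\in[1,3],\qquad \theta=\frac{\sigma_n}{\sqrt p},\qquad
\e=\Big\|\frac{\xi_1^2}{p}-1\Big\|_{L^4}+\frac1{\sqrt p}+\frac1{\sqrt n}.
\end{equation*}
The conditions~\eqref{eq:assump} say that $\e=o(p^{-1/4})$. Also, $p\leq\|R\|_4^4\leq p^2$, and the Cauchy--Schwarz inequality gives $\|R\|_2^2\leq p\|R\|_4^2$. Hence~\eqref{eq:sigma} yields
\begin{equation}\label{eq:scales}
\frac1{\sqrt p}+\frac{\|R\|_2^2}{p^2}+\nu_2\ \lesssim\ \theta\ \lesssim\ 1
\qquad\text{and}\qquad \frac1n\leq\e^2=o(\theta).
\end{equation}

We may take $\bu_i=\z_i/|\z_i|$, where the $\z_i$ are i.i.d.\ $N(0,I_p)$ vectors independent of the radii. Then
\begin{equation*}
\x_i=\sqrt{1+\delta_i}\;\bz_i,\qquad\text{where}\qquad \bz_i=\Sigma^{1/2}\z_i\quad\text{and}\quad\delta_i=\frac{\xi_i^2}{|\z_i|^2}-1.
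\end{equation*}
The standardized coordinates are denoted by $y_{ij}=x_{ij}/\sqrt{\Sigma_{jj}}$ and $w_{ij}=\zeta_{ij}/\sqrt{\Sigma_{jj}}$. When only one observation is involved, we drop the index $i$ and write $\x,\z,\bz,\xi,\delta,y_j,w_j$.

For a polynomial of bounded degree in $\z$, every fixed $L^q$ norm is at most a constant times the $L^2$ norm (Lemma~\ref{lem:bonami}). We use this freely, together with the identity $\var(\z\ttop M\z)=2\|M\|_2^2$ for symmetric $M$. In addition, expanding the fourth power shows that centered i.i.d.\ variables satisfy
\begin{equation}\label{eq:four}
\E\Big(\frac1k\sum_{i=1}^kV_i\Big)^4\leq\frac{3\,\E(V_1^4)}{k^2}.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $f=f_0+f_2+f_4$, where $f_k$ is a homogeneous polynomial of degree $k$ on $\R^p$, and let $\mu=\frac{\E(\xi^4)}{p(p+2)}-1$. Then $|\mu|\lesssim\e^2$, and with constants not depending on $f$,
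\begin{align}
\E f(\x)-\E f(\bz)&=\mu\,\E f_4(\bz),\label{eq:mean}\\
\|f(\x)-f(\bz)\|_{L^2}&\lesssim\e\,\|f_2(\bz)+2f_4(\bz)\|_{L^2}+\e^2\|f_4(\bz)\|_{L^2},\label{eq:L2}\\
\|f_2(\x)-f_2(\bz)\|_{L^4}&\lesssim\e\,\|f_2(\bz)\|_{L^2}.\label{eq:L4}
\end{align}
In particular, $\E|\x|^8\lesssim1$ and $\E(y_j^8)\lesssim1$.
\end{lemma}

\begin{proof}
The bound on $\mu$ follows from $\mu=\frac{\var(\xi^2)-2p}{p(p+2)}$. Since $\xi$ and $|\z|$ are both independent of $\bu$, we have $\E f_k(\x)=\frac{\E(\xi^k)}{\E|\z|^k}\E f_k(\bz)$. The ratio is $1$ for $k=0,2$ and $1+\mu$ for $k=4$, which proves~\eqref{eq:mean}.

Next, $\E|\z|^{-16}=\prod_{l=1}^8(p-2l)^{-1}$ for $p>16$, and so $\||\z|^{-2}\|_{L^8}\lesssim1/p$. Let $P$ be a polynomial of degree at most 4 in $\z$. Writing $\delta=|\z|^{-2}\{(\xi^2-p)+(p-|\z|^2)\}$, and using the independence of $\xi$ and $\z$ along with H\"older's inequality, we get
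\begin{equation*}
\|\delta P\|_{L^4}\ \lesssim\ \frac1p\Big(\|\xi^2-p\|_{L^4}\|P\|_{L^8}+\big\|p-|\z|^2\big\|_{L^{16}}\|P\|_{L^{16}}\Big)\ \lesssim\ \e\,\|P\|_{L^2}.
\end{equation*}
It follows that $\|\delta^2P\|_{L^2}\leq\|\delta\|_{L^4}\|\delta P\|_{L^4}\lesssim\e^2\|P\|_{L^2}$. Now~\eqref{eq:L2} and~\eqref{eq:L4} result from the identities
\begin{equation*}
f(\x)-f(\bz)=\delta\big(f_2(\bz)+2f_4(\bz)\big)+\delta^2f_4(\bz)
\qquad\text{and}\qquad f_2(\x)-f_2(\bz)=\delta f_2(\bz).
\end{equation*}
For the last claim, apply~\eqref{eq:L4} to $f_2(\bv)=|\bv|^2$ and $f_2(\bv)=v_j^2/\Sigma_{jj}$.
\end{proof}

\section{Asymptotic normality of $T_n$}\label{app:clt}

\begin{proposition}\label{prop:clt}
Under Assumption~\ref{A}, we have $T_n/\sigma_n\Rightarrow N(0,1)$.
\end{proposition}

\begin{proof}
Let $F$ and $G$ be as in~\eqref{eq:FG}. The expansions in Lemmas~\ref{lem:tilde} and~\ref{lem:check} below give
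\begin{equation*}
\frac{T_n}{\sigma_n}=\frac1{\sqrt m}\sum_{i=1}^m\frac{F(\x_i)-G(\x_{m+i})}{\theta}+\oP(1).
\end{equation*}
Let $W_i=(F(\bz_i)-G(\bz_{m+i}))/\theta$. By Lemma~\ref{lem:FG}(b), the differences between the summands above and the $W_i$ are i.i.d.\ with mean 0 and variance $o(1)$. Therefore $T_n/\sigma_n=m^{-1/2}\sum_{i=1}^mW_i+\oP(1)$. By Lemma~\ref{lem:FG}(a), the i.i.d.\ variables $W_i$ have mean 0 and variance 1. They are polynomials of degree 4 in normal variables, so $\E(W_i^4)\leq9^4$ by Lemma~\ref{lem:bonami}, and Lyapunov's central limit theorem applies.
\end{proof}

\subsection{The linear terms}

\begin{lemma}\label{lem:FG}
\textup{(a)} The variables $F(\bz)$ and $G(\bz)$ are centered, with variances $\sigma_{n,1}^2/p$ and $\sigma_{n,2}^2/p$.

\noindent\textup{(b)} For $f\in\{F,G\}$, we have $\E f(\x)=\mu$ and $\|f(\x)-f(\bz)\|_{L^2}=o(\theta)$.
\end{lemma}

\begin{proof}
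(a) By Lemma~\ref{lem:hermite}, the variable $F(\bz)=\frac1{3p}\sum_jH_4(w_j)$ is centered with variance $24\|R\|_4^4/(9p^2)$. For $G$, let $\lambda_j$ be the eigenvalues of $\Sigma$, and let $\eta_j$ be the coordinates of $\z$ in a corresponding orthonormal eigenbasis. Then $|\bz|^2-1=\sum_j\lambda_jH_2(\eta_j)$ and $\bz\ttop\Sigma\bz-\nu_2=\sum_j\lambda_j^2H_2(\eta_j)$. Since $H_2^2=H_4+4H_2+2$,
\begin{equation*}
D\,G(\bz)=\sum_j\lambda_j^2H_4(\eta_j)+2\sum_{j<k}\lambda_j\lambda_kH_2(\eta_j)H_2(\eta_k).
\end{equation*}
The terms are centered and uncorrelated, and their variances sum to $24\nu_4+8(\nu_2^2-\nu_4)=8(2\nu_4+\nu_2^2)$.

(b) The quartic parts $F_4(\bz)=\frac1{3p}\sum_jw_j^4$ and $G_4(\bz)=|\bz|^4/D$ have mean 1 and are bounded in $L^2$. Thus $\E f(\x)=\mu$ by~\eqref{eq:mean} and part (a). Furthermore, at the point $\bz$,
\begin{align*}
F_2+2F_4&=2F+\frac2p\sum_jH_2(w_j),\\
G_2+2G_4&=2G+\frac2D(|\bz|^2-1)+\frac4D(\bz\ttop\Sigma\bz-\nu_2).
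\end{align*}
The second moments of $\frac1p\sum_jH_2(w_j)$, $|\bz|^2-1$ and $\bz\ttop\Sigma\bz-\nu_2$ are $2\|R\|_2^2/p^2$, $2\nu_2$ and $2\nu_4$, and those of $F(\bz)$ and $G(\bz)$ are at most $\theta^2$. By~\eqref{eq:scales}, all five are $\mathcal O(\theta)$. So~\eqref{eq:L2} gives $\|f(\x)-f(\bz)\|_{L^2}\lesssim\e\sqrt\theta+\e^2=o(\theta)$.
\end{proof}

\subsection{Expansion of $\tilde\kappa$}

\begin{lemma}\label{lem:tilde}
We have $\ \dfrac{\tilde\kappa}{3}-1+\dfrac4n=\dfrac1m\displaystyle\sum_{i\leq m}F(\x_i)+\oP\Big(\frac{\theta}{\sqrt n}\Big)$.
\end{lemma}

\begin{proof}
Put $a_j=\frac1{3m}\sum_{i\leq m}H_4(y_{ij})$ and $b_j=\frac1m\sum_{i\leq m}H_2(y_{ij})$, so that $\frac1p\sum_ja_j$ is the average in the statement. When $|b_j|\leq\frac12$,
\begin{equation}\label{eq:taylor}
\frac{\tilde\kappa_j}{3}-1=\frac{a_j-b_j^2}{(1+b_j)^2}=a_j-b_j(2a_j+b_j)+\mathcal O\big(|a_j|b_j^2+|b_j|^3\big),
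\end{equation}
with an absolute constant in the remainder. Define $a_j'$ and $b_j'$ in the same way with $w_{ij}$ in place of $y_{ij}$. By Lemma~\ref{lem:compare}, the differences $H_k(y_j)-H_k(w_j)$ for $k=2,4$ have mean $\mathcal O(\e^2)$ and $L^2$ norm $\mathcal O(\e)$. Together with~\eqref{eq:four} and $\E(y_j^8)\lesssim 1$, this gives
\begin{equation}\label{eq:ab}
\begin{gathered}
\|b_j\|_{L^4}+\|a_j'\|_{L^4}+\|b_j'\|_{L^4}\lesssim n^{-1/2},\\
\|a_j-a_j'\|_{L^2}+\|b_j-b_j'\|_{L^2}\lesssim\e^2+\e\, n^{-1/2}\lesssim\e^2.
\end{gathered}
\end{equation}
In particular, $\|a_j\|_{L^2}\lesssim\e$, and $\P(\max_j|b_j|>\frac12)\lesssim p/n^2\to0$.

Let $Q_j=b_j'(2a_j'+b_j')$ be the normal version of the quadratic term in~\eqref{eq:taylor}. On the event $\max_j|b_j|\leq\frac12$,
\begin{equation*}
\Big|\frac{\tilde\kappa_j}{3}-1-a_j+Q_j\Big|\ \lesssim\ |a_j|b_j^2+|b_j|^3+|a_j-a_j'|\,|b_j|+|b_j-b_j'|\,|2a_j'+b_j+b_j'|.
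\end{equation*}
By~\eqref{eq:ab} and the Cauchy--Schwarz inequality, the right side has expectation $\mathcal O(\e^2/\sqrt n)=o(\theta/\sqrt n)$, uniformly in $j$. Averaging over $j$ and applying Markov's inequality, we obtain
\begin{equation*}
\frac{\tilde\kappa}{3}-1+\frac1p\sum_jQ_j=\frac1p\sum_ja_j+\oP\Big(\frac\theta{\sqrt n}\Big).
\end{equation*}

It remains to replace $\frac1p\sum_jQ_j$ by $4/n$. The orthogonality of $H_2$ and $H_4$ gives $\E(Q_j)=\var(b_j')=4/n$, and~\eqref{eq:ab} gives $\var(Q_j)\lesssim n^{-2}$. Moreover, every $Q_j$ is the same even polynomial, evaluated at $(w_{1j},\dots,w_{mj})$. Therefore Lemma~\ref{lem:hermite} and~\eqref{eq:scales} imply
\begin{equation*}
\var\Big(\frac1p\sum_jQ_j\Big)\ \lesssim\ \frac{\|R\|_2^2}{p^2n^2}\ \lesssim\ \frac{\theta}{n^2}\ =\ o\Big(\frac{\theta^2}{n}\Big).\qedhere
\end{equation*}
\end{proof}

\subsection{Expansion of $\check\kappa$}

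\begin{lemma}\label{lem:check}
We have $\ \dfrac{\check\kappa}{3}-1=\dfrac1m\displaystyle\sum_{i>m}G(\x_i)+\oP\Big(\frac{\theta}{\sqrt n}\Big)$.
\end{lemma}

\begin{proof}
Denote the average in the statement by $\bar G$. Then $D\bar G=A-4B+2\nu_2$, where
\begin{equation*}
A=\frac1m\sum_{i>m}(|\x_i|^2-1)^2\qquad\text{and}\qquad B=\frac1m\sum_{i>m}\x_i\ttop\Sigma\x_i.
\end{equation*}
From~\eqref{eq:mean} and~\eqref{eq:scales}, conditioning on $\x_1$ in the last line, we have
\begin{equation}\label{eq:moms}
\begin{aligned}
\var(|\x|^2)&=2\nu_2+\mu D\lesssim\theta,\\
\E\big((\x\ttop\Sigma\x)^2\big)&=(1+\mu)(\nu_2^2+2\nu_4)\lesssim\theta^2,\\
\E\big((\x_1\ttop\x_2)^4\big)&=3(1+\mu)\,\E\big((\x\ttop\Sigma\x)^2\big)\lesssim\theta^2.
\end{aligned}
\end{equation}
Hence $A=\OP(\theta)$, $(\check\nu_1-1)^2=\OP(\theta/n)$ and $B=\nu_2+\OP(\theta/\sqrt n)$. In particular,
\begin{equation*}
\check\varsigma^2=\frac m{m-1}\big(A-(\check\nu_1-1)^2\big)=A+\OP(\theta/n).
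\end{equation*}

Let $U$ be the average of $(\x_i\ttop\x_l)^2$ over the pairs $m<i<l\leq n$. As in \citet{Hoe}, the difference $U-(2B-\nu_2)$ is the average of the $\binom m2$ variables
\begin{equation*}
(\x_i\ttop\x_l)^2-\x_i\ttop\Sigma\x_i-\x_l\ttop\Sigma\x_l+\nu_2.
\end{equation*}
Each has conditional mean zero given $\x_i$ and given $\x_l$, so they are centered and uncorrelated. Their $L^2$ norms are $\mathcal O(\theta)$ by~\eqref{eq:moms}, and thus $U=2B-\nu_2+\OP(\theta/n)$. Separating the diagonal terms of $\check\nu_2=m^{-2}\sum_{i,l>m}(\x_i\ttop\x_l)^2$ now gives
\begin{equation*}
\check N=\frac{m-1}{m}\Big(U+\frac{\check\varsigma^2}{m}\Big)=2B-\nu_2+\OP(\theta/n).
\end{equation*}
Altogether,
\begin{equation*}
\frac{\check\kappa}{3}-1=\frac{\check\varsigma^2-2\check N}{\check\nu_1^2+2\check N}
=\frac{D\bar G+\OP(\theta/n)}{D+\OP(n^{-1/2})}
=\bar G+\bar G\cdot\OP(n^{-1/2})+\OP(\theta/n).
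\end{equation*}
This proves the claim, because Lemma~\ref{lem:FG} gives $\bar G=\mu+\OP(\theta/\sqrt n)=\oP(\theta)$.
\end{proof}

\section{Ratio consistency of $\hat\sigma_n^2$}\label{app:var}

\begin{proposition}\label{prop:var}
Under Assumption~\ref{A}, we have $\hat\sigma_n^2/\sigma_n^2=1+\oP(1)$.
\end{proposition}

\begin{proof}
We show that $\hat\sigma_{n,l}^2=\sigma_{n,l}^2+\oP(\sigma_n^2)$ for $l=1,2$. Both $\var(\hat\nu_1)$ and $\E\|\hat\Sigma-\Sigma\|_2^2$ are at most $\E|\x|^4/n$, and so
\begin{equation}\label{eq:frob}
|\hat\nu_1-1|+\|\hat\Sigma-\Sigma\|_2=\OP(n^{-1/2})=\oP(\sqrt\theta).
\end{equation}

\noindent\emph{The estimate $\hat\sigma_{n,2}^2$.} For $k=2,4$, the Schatten norm $\tr(M^k)^{1/k}$ of a symmetric matrix $M$ is at most $\|M\|_2$. The triangle inequality and~\eqref{eq:frob} then give $\hat\nu_k^{1/k}=\nu_k^{1/k}+\oP(\sqrt\theta)$, where $\nu_k^{1/k}\lesssim\sqrt\theta$. Consequently, $\hat\nu_4=\nu_4+\oP(\theta^2)$ and, since $1/n=o(\theta)$, also $\hat N=\nu_2+\oP(\theta)$. Substitution in~\eqref{eq:sigmahat} yields $\hat\sigma_{n,2}^2=\sigma_{n,2}^2+\oP(p\theta^2)$, and $p\theta^2=\sigma_n^2$.

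\medskip
\noindent\emph{The limit of $\hat\beta$.} The function $g_4(M)^{1/4}=\|\z\ttop M\z\|_{L^4}$ is also a norm on symmetric matrices, and it is $\mathcal O(|\tr(M)|+\|M\|_2)$ by Lemma~\ref{lem:bonami}. Since $1\leq g_4(\Sigma)\lesssim1$, it follows from~\eqref{eq:frob} that $g_4(\hat\Sigma)=g_4(\Sigma)+\oP(1)$. The other term in the denominator of $\hat\beta$ is $\OP(1/n)$. For the numerator, H\"older's inequality and~\eqref{eq:L4} give
\begin{equation*}
\E\big||\x|^8-|\bz|^8\big|\ \leq\ \big\||\x|^2-|\bz|^2\big\|_{L^4}\,\big\||\x|^2+|\bz|^2\big\|_{L^4}^3\ \lesssim\ \e.
\end{equation*}
The variable $|\bz|^8$ has mean $g_4(\Sigma)$ and bounded variance, so $\frac1n\sum_i|\x_i|^8=g_4(\Sigma)+\oP(1)$. Thus $\hat\beta=\oP(1)$.

\medskip
\noindent\emph{Norms of the sample correlation matrix.} Let $S_{jk}=\frac1n\sum_{i=1}^ny_{ij}y_{ik}$, so that $\hat R_{jk}=S_{jk}/\sqrt{S_{jj}S_{kk}}$. By~\eqref{eq:four} and $\E(y_j^8)\lesssim1$, we have $\E((S_{jk}-R_{jk})^4)\lesssim n^{-2}$. Summing over the diagonal, and then over all entries, gives
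\begin{equation*}
\E\max_j|S_{jj}-1|^4\lesssim\frac p{n^2}=o(1)
\qquad\text{and}\qquad
\E\|S-R\|_4^4\lesssim\frac{p^2}{n^2}=o(p).
\end{equation*}
Because $\|R\|_4^4\geq p$, it follows that $\|\hat R\|_4=(1+\oP(1))\|S\|_4=(1+\oP(1))\|R\|_4$. Whatever the value of $\hat\gamma$, the truncated term in~\eqref{eq:sigmahat} is bounded in absolute value by
\begin{equation*}
3t_p\|\hat R\|_2^2\ \leq\ 3t_p\,p\,\|\hat R\|_4^2\ =\ \OP\big(t_p\sqrt p\,\|R\|_4^4\big)\ =\ \oP(\|R\|_4^4).
\end{equation*}
Combined with $\hat\beta=\oP(1)$, this shows that $\hat\sigma_{n,1}^2=(1+\oP(1))\sigma_{n,1}^2$.
\end{proof}

\section{Background results}\label{app:background}

The first lemma is due to \citet{Bon} for random signs and to \citet{Nel} for normal variables. The induction below is the standard one \citep[Section~9.1]{OD}, and the passage from signs to normal variables follows \citet{Gro}.

\begin{lemma}\label{lem:bonami}
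If $P$ is a polynomial of degree at most $k$ in finitely many independent standard normal variables, then $\E(P^4)\leq9^k(\E(P^2))^2$. Hence, for each $q<\infty$, we have $\|P\|_{L^q}\leq C_{k,q}\|P\|_{L^2}$, where $C_{k,q}$ depends only on $k$ and $q$.
\end{lemma}

\begin{proof}
First suppose that the variables are independent uniform signs $s_1,\dots,s_d$, and use induction on $d$, the case $d=0$ being trivial. Write $P=A+s_dB$, where $A$ and $B$ are polynomials in $s_1,\dots,s_{d-1}$ of degrees at most $k$ and $k-1$. Put $a=\E(A^2)$ and $b=\E(B^2)$, so that $\E(P^2)=a+b$. By the Cauchy--Schwarz inequality and the induction hypothesis,
\begin{equation*}
\E(P^4)=\E(A^4)+6\E(A^2B^2)+\E(B^4)\leq9^ka^2+2\cdot9^kab+9^{k-1}b^2\leq9^k(a+b)^2.
\end{equation*}
In the normal case, replace each variable by a standardized sum of $r$ independent signs and let $r\to\infty$. The degree does not increase, and all moments converge. The second claim follows by applying the first to $P,P^2,P^4,\dots$ in turn.
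\end{proof}

The second lemma is the inequality of \citet{Geb} in the case of even functions; see also \citet[Lemma~1]{Arc}. The Hermite polynomials are defined by $e^{st-s^2/2}=\sum_{k\geq0}H_k(t)s^k/k!$.

\begin{lemma}\label{lem:hermite}
Let $\bv$ and $\bv'$ be jointly normal $N(0,I_m)$ vectors with cross-covariance $\rho I_m$. Then $\E(H_k(v_1)H_l(v_1'))$ equals $k!\rho^k$ if $k=l$, and 0 otherwise. If $Q$ is a polynomial on $\R^m$ with $Q(-\,\cdot)=Q(\cdot)$, then
\begin{equation*}
\cov(Q(\bv),Q(\bv'))\leq\rho^2\var(Q(\bv)).
\end{equation*}
\end{lemma}

\begin{proof}
For the first claim, compare coefficients in $\E(e^{sv_1-s^2/2}e^{tv_1'-t^2/2})=e^{\rho st}$. For the second, expand $Q$ in the products $\prod_iH_{k_i}(v_i)$, and let $Q^{(d)}$ collect the terms with $\sum_ik_i=d$. Only even $d$ occur, because $Q$ is even. The first claim then gives
\begin{equation*}
\cov(Q(\bv),Q(\bv'))=\sum_{d\geq2}\rho^d\,\E\big(Q^{(d)}(\bv)^2\big)\leq\rho^2\sum_{d\geq2}\E\big(Q^{(d)}(\bv)^2\big)=\rho^2\var(Q(\bv)).\qedhere
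\end{equation*}
\end{proof}

\end{document}
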